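# Where Fair Ranking Becomes Intractable: Sharp Length Thresholds for Impact-Based Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fairness asks for a stochastic ranking policy that is Pareto optimal and under which no item envies the positions of another. Maximizing the Nash social welfare achieves this when users see one position, but it can fail for longer rankings. We show that, for the standard models of position bias, no efficient method can repair this failure unless PPAD is solvable in polynomial time. Finding a Pareto-optimal policy whose envy is below a fixed constant is PPAD-hard for Precision@K from K = 3 on, for DCG@K from K = 4 on, and for inverse-rank examination from K = 5 on. Given PCP-for-PPAD, the problem stays hard when Pareto optimality is relaxed as well. All three thresholds are sharp. Below them, we compute exactly fair policies in polynomial time for DCG and inverse rank, and we give a fully polynomial approximation scheme for Precision@2. These results follow from two explicit criteria on the examination function.

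## 1 Introduction

A platform that ranks products, articles or job candidates decides how much attention each of them receives. Saito and Joachims [15] proposed to judge this decision by the standards of fair division. Their axioms concern the *impact* of a policy on each item, such as its expected clicks. No item should prefer the positions of another item, none should do worse than under random rankings, and the policy should be Pareto optimal.

They identified the computation of such a policy as the key problem left by these axioms, and proposed maximizing the Nash social welfare (NSW). This solves the problem when users examine one position. For $K>1$ positions, their fairness guarantee is approximate and requires every item to have $K+1$ near-duplicates. Envy-free and Pareto-optimal policies always exist [4], so one may hope that a better objective would find them. The position-based model encourages this hope, since all items agree on which positions are better and every Pareto-optimal policy simply sorts by reweighted relevance.

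We show that this hope fails at very short ranking lengths, and we find the exact length for each standard examination function (Table 1). The first hard case for inverse rank, $K=5$, is the default setting of the experiments in [15].

**Table 1: Complexity of finding an envy-free and Pareto-optimal policy.** Hardness holds even if a small constant relative envy is allowed.

| Examination function, for $k\le K$ | Tractable | PPAD-hard |
|---|---|---|
| Precision: $1$ | $K\le2$ (approximation scheme at $K=2$) | every $K\ge3$ |
| DCG: $1/\log_2(k+1)$ | $K\le3$ (exact) | every $K\ge4$ |
| Inverse rank: $1/k$ | $K\le4$ (exact) | every $K\ge5$ |
| Exponential: $\exp(1-k)$ | every $K$ (exact) | none |

Our main result is the hardness theorem. It shows that envy between the last visible item and the items above it can amplify a signal, which lets a ranking market simulate a circuit. The matching algorithms show that the reduction uses the fewest positions possible.

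## 2 Related Work

*Impact-Based Fair Ranking.* The axioms of [15] were introduced as an alternative to constraints that link exposure to merit [16]. Later work speeds up the NSW program [19] and adapts it to reciprocal recommendation [17]. The guarantee for near-duplicates comes from Kroer and Peysakhovich [12]. On arbitrary instances, the NSW is envy-free up to a factor of two [9, 18]. We know of no earlier hardness result for these axioms in the position-based model.

*Complexity of Fair Division.* The closest result is that of Tröbst and Vazirani [18], who prove that exactly envy-free and Pareto-optimal lotteries are PPAD-hard to find in matching markets. They use unrestricted utilities and polynomially many copies of each good, neither of which a ranking of fixed length provides. Braverman et al. [3] ask whether that problem stays hard with constant errors in both axioms. Theorem 1(b) is a statement of this type for rankings. Deligkas et al. [5, 7] prove hardness of approximate market equilibria with capped utilities. This does not imply our result, because a fair and efficient allocation need not be an equilibrium with equal incomes.

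*Techniques.* We reduce from Pure-Circuit [6]. Encoding bits by prices, fixing the scale by a large reference good, and chaining inverters are ideas from market reductions [5, 7]. Our probes play a role similar to the interpolating agents of [18]. The new element is an amplifier that works through pairwise envy alone, within a prescribed list of $K$ positions. Our algorithms combine equal artificial incomes [11] with the envy-free prices of position auctions [8, 20] and standard methods for monotone operators. Liu, Tao and Yan [13] use a different monotone operator to approximate equilibria of matching markets.

## 3 Impact-Based Fairness in Rankings of Fixed Length

### 3.1 Exposure and Impact

We use the model of [15]. There are $m$ users, $n\ge K$ items, and rational relevances $r(u,i)\ge0$. The examination function is fixed and rational, and we scale it so that
$$e(1)\ge\dots\ge e(K)=1,\qquad e(k)=0\quad(k>K).$$
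For DCG, we round the scaled values to three or more decimals. Let $d_k=e(k)-e(k+1)$.

A policy gives each user a distribution over rankings. It is represented by the doubly stochastic matrices $X_{u,*,*}$, where $X_{u,i,k}$ is the probability that user $u$ finds item $i$ at position $k$. The *exposure* of $i$ at $u$ is $x_{u,i}=\sum_ke(k)X_{u,i,k}$, and we refer to a policy by its exposures $x$. The impact that item $i$ would obtain from the positions of item $j$, and the utility to the users, are
$$\mathrm{Imp}_i(x_j)=\sum_u r(u,i)\,x_{u,j},\qquad U(x)=\sum_i\mathrm{Imp}_i(x_i).$$

### 3.2 Fairness Axioms

**Definition 1 (Envy-Freeness).** A policy is *$\varepsilon$-envy-free* if $\mathrm{Imp}_i(x_j)\le(1+\varepsilon)\mathrm{Imp}_i(x_i)$ for all $i,j$. It is *envy-free* if this holds with $\varepsilon=0$.

**Definition 2 (Pareto Optimality).** Let $\Delta(x)$ be the maximum of $U(x')-U(x)$ over policies $x'$ that lower no item's impact. The policy $x$ is *$\varepsilon$-Pareto optimal* if $\Delta(x)\le\varepsilon U(x)$, and *Pareto optimal* if $\Delta(x)=0$.

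The remaining axiom, dominance over uniform ranking, needs no separate treatment. Uniform ranking gives every item the exposures $\frac1n\sum_jx_j$, so an envy-free policy is at least as good for every item. If it is also Pareto optimal, it is strictly better for some item whenever uniform ranking can be dominated at all.

For weights $w>0$, call $w_ir(u,i)$ the *score* of $i$ at $u$. A policy is *$w$-sorted* if all its rankings list the items by nonincreasing score. Define
$$\mathrm{gap}_w(x)=\max_{x'}\sum_iw_i\mathrm{Imp}_i(x_i')-\sum_iw_i\mathrm{Imp}_i(x_i).$$
By the rearrangement inequality, this vanishes exactly when $x$ is realized by a $w$-sorted policy. Linear programming duality gives
$$\Delta(x)=\min_{w\ge\mathbf 1}\mathrm{gap}_w(x),\tag{1}$$
and a minimizer is computable in polynomial time. In particular, the Pareto-optimal exposures are those of sorted policies.

### 3.3 The NSW Can Violate the Axioms

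Table 2 adapts an example from [12] to inverse rank with $K=2$, so $e=(2,1)$. Efficiency puts $i_1$ first for $u_1$. If $i_1$ is first for $u_2$ with probability $a$, the product of impacts is $(4+2a)(2-a)$, so the NSW chooses $a=0$. Item $i_1$ then has impact 4. It would have 5 with the positions of $i_2$, and 4.5 under uniform ranking. The choice $a=1/2$ satisfies all the axioms.

**Table 2: A market in which the NSW is unfair.** Each pair refers to $(i_1,i_2)$.

| | Relevance | NSW exposure | Fair exposure |
|---|---|---|---|
| $u_1$ | (1, 0) | (2, 1) | (2, 1) |
| $u_2$ | (2, 1) | (1, 2) | (1.5, 1.5) |

## 4 The Complexity of Computing Fair Rankings

### 4.1 Abrupt Cutoffs Are Intractable

The following quantity measures how many positions have an exposure close to that of the last visible one. With $a^+=\max(a,0)$, let
$$\Gamma(e)=\tfrac12\,(2-e(1))^++\sum_{k=2}^{K-1}(2-e(k))^+.$$

**Theorem 1.** *For every examination function with $\Gamma(e)>1$, there is a constant $\varepsilon>0$ such that the following hold.*

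*(a) Finding a policy that is $\varepsilon$-envy-free and Pareto optimal is PPAD-hard.*

*(b) If PCP-for-PPAD holds, finding a policy that is $\varepsilon$-envy-free and $\varepsilon$-Pareto optimal is PPAD-hard.*

Part (a) is unconditional. PCP-for-PPAD was conjectured in [1], and a proof has been announced in [14]. Appendix A states the form we use and proves the theorem.

The idea is easiest to see for Precision@3. One *sender* and two *receivers* fill the three positions of some users. The sender draws a little extra impact from one contested user, and the receivers draw theirs from another. Since the three items share everything else, envy-freeness ties these extra amounts together. When exposure at the first contested user is plentiful, the sender gets more of it. Both receivers must then get more, which makes exposure at the second user scarce.

The signal is thus inverted, and it is amplified because one sender drives two receivers. Position bias weakens this effect, since the receivers hold better positions than the sender. The condition $\Gamma(e)>1$ ensures that a net gain remains.

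### 4.2 Soft Cutoffs Are Tractable

For $K\ge2$, call $e$ *soft* if the sequence
$$e(1),\ \dots,\ e(K-1),\ \tfrac34,\ \tfrac14$$
is convex, meaning that its successive drops are nonincreasing. The function $e$ itself need not be convex at the cutoff.

**Theorem 2.** *(a) If $e$ is soft, an envy-free and Pareto-optimal policy can be computed in polynomial time.*

*(b) If $K=2$, an $\varepsilon$-envy-free and Pareto-optimal policy can be computed in time polynomial in the input size and $1/\varepsilon$.*

Both algorithms put prices on positions and adjust the weights until the items spend essentially equal budgets. If a user's scores are $b_1\ge\dots\ge b_n$, position $k\le K$ costs
$$p_k=\sum_{l=k}^Kd_lb_l-\tfrac14\,(b_k-b_{K-1})^+,\tag{2}$$
and later positions are free. The rebate in (2) offsets the cutoff, so that for soft $e$ spending is a monotone operator of the log-weights. Appendix B gives the proof.

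## 5 Consequences for Standard Ranking Models

*Where do the thresholds lie?* If $K\ge4$ and $e(K-2)+e(K-1)<3$, then $\Gamma(e)>1$. For inverse rank, this sum is $35/12$ at $K=5$. For DCG, it is below $2.63$ at $K=4$. Both sums decrease with $K$. For Precision, $\Gamma(e)=K-3/2$. This proves the last column of Table 1.

For the middle column, $K=1$ is covered by [15] and Precision@2 by Theorem 2(b). The remaining cases are soft. The values preceding $\frac34,\frac14$ are $(1.585)$ and $(2,\,1.262)$ for DCG, and $(2)$, $(3,\frac32)$ and $(4,2,\frac43)$ for inverse rank. For the exponential function they are $\exp(K-1),\dots,\exp(1)$.

*Can the constant in the condition $\Gamma(e)>1$ be lowered?* Not unless PPAD is tractable. The function proportional to $(9,7,5,4)$ is soft and has $\Gamma=1$. Raising its last entry by an arbitrarily small amount makes even approximation hard.

*What follows outside ranking?* Precision@K is the "at most one" model of [12] with $K$ copies of each good, such as $K$ seats in each course. Nearly envy-free, Pareto-optimal lotteries in that model are therefore tractable with two copies and PPAD-hard with three.

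## 6 Conclusion

The impact-based axioms can be met efficiently for very short rankings. From three, four or five positions on, depending on the metric, they are intractable even approximately. Guarantees for longer rankings must therefore restrict the market, as the near-duplicate assumption of [15] does, or accept a constant loss.

Three questions remain open. Our constant $\varepsilon$ is small and we have not optimized it. The two criteria settle Table 1 but do not cover every examination function. Finally, we do not know an exact polynomial algorithm for Precision@2.

## A Proof of Theorem 1

A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$ and $N$ gates, each on three distinct variables. Every variable is an output of exactly one gate and an input of exactly one gate.

- A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

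Satisfying all gates is PPAD-hard [6]. PCP-for-PPAD is equivalent to the statement that, for some constant $\delta>0$, satisfying a $1-\delta$ fraction of the gates is PPAD-hard. Both facts appear in [7, Theorems 2.1 and 2.2] with NAND gates, which become NOR gates on exchanging 0 and 1.

We first assign positions in the amplifier (A.1) and reduce circuits to a network of inequalities (A.2). We then build a market (A.3), show that it enforces these inequalities (A.4), and complete the reduction (A.5).

### A.1 Assigning Positions to Receivers

**Lemma 3.** *If $\Gamma(e)>1$, there are an integer $q$, a rational $\rho\le1$ with*
$$q(2\rho-1)>1,\tag{3}$$
*and a template of the following form. It has $q$ receivers and finitely many users. The users have positive rational sizes that are at most $1/(4e(1))$ and sum to 1. At each user, a block of positions ending at $K-1$ is assigned to distinct receivers. For each receiver, the users where it is assigned have total size $\rho$, and the sum of size times assigned exposure is 1.*

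*Proof.* Define $C$ on $[0,K-1]$ by $C(j)=\sum_{k=K-j}^{K-1}e(k)$ at integers and by linear interpolation elsewhere. Its slopes are nondecreasing and at least 1. The maximum of $2\beta-C(\beta)$ on $[0,K-\frac32]$ is $\Gamma(e)$, and it is attained at some $\beta_0$ with $2\beta_0$ an integer. The integer $q_0=2\beta_0-1$ thus satisfies $C(\beta_0)<q_0\le2K-4$.

We find an integer $q$ and a number $\beta$ with $C(\beta)=q$ and $2\beta-q>1$. If $q_0\le C(K-1)$, take $q=q_0$, so that $\beta>\beta_0$. Otherwise write $C(K-1)=q+f$ with $0\le f<1$. Then $\beta\ge K-1-f$, and
$$2\beta-q\ge2(K-1)-C(K-1)-f>2-f>1.$$
Since $\beta\le C(\beta)=q$, the number $\rho=\beta/q$ is at most 1, and it satisfies (3).

Use blocks of lengths $\lfloor\beta\rfloor$ and $\lceil\beta\rceil$, in proportions that give mean length $\beta$. Divide each proportion equally among the $q$ cyclic shifts of the receivers. Each receiver then gets total size $\beta/q$ and size-weighted exposure $C(\beta)/q=1$. Finally, split the users into sufficiently small copies. ∎

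### A.2 From Circuits to Networks

A *network* is a directed multigraph without loops whose in-degrees and out-degrees are 1 or 2. Each node $g$ has a rational range $a_g\in(0,1]$ and a rational threshold $\theta_g>0$. Given a margin $\gamma>0$, the *rules at $g$* for signals $\zeta_h\in[0,a_h]$ are
$$q\sum_{h\to g}\zeta_h+2a_g\le\theta_g-\gamma\ \Longrightarrow\ \zeta_g=a_g,\tag{R1}$$
$$q\sum_{h\to g}\big(\zeta_h-(1-\rho)(a_g+a_h)\big)\ge\theta_g+\gamma\ \Longrightarrow\ \zeta_g=0.\tag{R2}$$
The sums run over incoming arcs. A node has *value* 0 if $\zeta_g=0$, value 1 if $\zeta_g=a_g$, and value $\bot$ otherwise.

**Lemma 4.** *A circuit can be turned in polynomial time into a network that has a node for each variable and whose nodes are partitioned among the gates, $O(1)$ to each. A gate is satisfied whenever the rules hold at its nodes. The margin and the finite set of pairs $(a_g,\theta_g)$ depend only on $e$.*

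*Proof.* By (3), there is a rational $\lambda>1$ with $\lambda<q(1-(1-\rho)(1+\lambda))$. An *inverter* of $h$ is a node $g$ with two arcs from $h$ and range $\lambda a_h$. If $\zeta_h=0$, the left side of (R1) is $2\lambda a_h$. If $\zeta_h=a_h$, the left side of (R2) is $2qa_h(1-(1-\rho)(1+\lambda))$, which is larger. With $\theta_g$ halfway between them, $g$ negates the values 0 and 1.

Each gate output is produced by a chain. Its first node has range $a=\lambda^{-\ell}\le1/(16q)$ and is followed by $\ell$ inverters. The last node has range 1 and represents the output variable. We fix an even $\ell$ for NOR and an odd $\ell$ for PURIFY.

For NOR, the first node has one arc from each input and threshold $1/4$. If both inputs are 0, the left side of (R1) is at most $1/8$. If some input is 1, the left side of (R2) is at least $q(2\rho-1)-qa>15/16$. So the first node computes NOR.

For PURIFY, the first node of each of the two chains has one arc from the input, whose signal we call $\zeta$. The left side of (R1) is at most $q\zeta+1/8$. By (3), the left side of (R2) exceeds $q(\zeta-\frac12)+15/32$.

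- With threshold $1/4$, the node has value 1 if $\zeta=0$ and value 0 if $\zeta\ge1/2$.
- With threshold $q/2+1/4$, it has value 1 if $\zeta\le1/2$ and value 0 if $\zeta=1$.

We use one threshold in each chain. Both first nodes negate a Boolean input, and at least one of them is always Boolean. All comparisons above are strict and there are finitely many types, so a common margin exists. ∎

### A.3 The Market

Let $D$ be an integer, sufficiently large in terms of $e$, for which every $A_g=a_gD$ is an integer. Constants in $O(\cdot)$ depend only on $e$, and not on $D$. Put
$$\eta=D^{-2},\qquad\omega=1+\eta,\qquad t=1-2D\eta.$$
We repeatedly use that $\omega^s=1+s\eta+O(\eta)$ for $|s|\le2D$, and that $(D\eta)^2=\eta$.

Each user $u$ has a *size* $\sigma_u$. An item has *level* $k$ at $u$ if $r(u,i)=\sigma_u\omega^k$. It *holds* the amount $\sigma_ux_{u,i}$ of $u$. These amounts sum to the *supply* $\sigma_u\sum_ke(k)$, so a supply determines a size. The market has three parts.

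- Each node $g$ has one user, called *pool $g$*, with supply $s_g=D^2(\theta_g+2q\deg^{\rm in}g+2\deg^{\rm out}g)$. It also has $\lceil2s_g\rceil$ items called *buffers*, and items called *probes*, numbered $0,\dots,A_g+1$.
- Each arc has $D^3$ *gadgets*. A gadget is a copy of the template with all sizes multiplied by $t$. Its *members* are the $q$ receivers, one *sender* assigned to position $K$ at all its users, and a separate *filler* for each remaining pair of a user and a visible position.
- If the items above number $n'$, we add $D^2n'$ items called *anchors* and one user, the *bank*, with supply $D^2n'$.

Every item has level 0 at the bank. Table 3 lists all other nonzero relevances.

**Table 3: Levels.** The last three rows refer to a gadget on an arc $h\to g$.

| Item | Levels at pools | Levels at gadget users |
|---|---|---|
| Buffer of $h$ | $-A_h$ at $h$ | none |
| Probe $k$ of $h$ | $-k$ at $h$ | $-k-1$ in all gadgets leaving $h$ |
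| Sender | $0$ at $h$; $-A_g-1$ at $g$ | $0$ throughout its gadget |
| Receiver | $0$ at $g$; $-A_h-1$ at $h$ | $A_g+K-k$ where assigned position $k$; $-A_h-1$ elsewhere in its gadget |
| Filler for position $k$ | none | $A_g+K-k$ at its user |

The numbers of users and items are linear in $N$. Every user has at least $K$ relevant items, so a sorted policy exposes only relevant items.

### A.4 Fairness Enforces the Rules

Call a $w$-sorted policy *regular on a set $J$ of items* if no item at all has exposure 1 or more at the bank, and if for all $i,j\in J$,
$$\mathrm{Imp}_i(x_i)\ge1-10\eta,\qquad\mathrm{Imp}_i(x_j)\le(1+10\eta)\mathrm{Imp}_i(x_i),$$
and $i$ holds at most $1+10\eta$ of the bank.

Let $J_g$ consist of the items relevant to pool $g$ or to the pool of a neighbor of $g$, together with the fillers on arcs incident to $g$. Each item lies in $O(1)$ of these sets.

Scale $w$ so that $\max_iw_i=1$. The *bid* of $i$ at $u$ is $w_ir(u,i)/\sigma_u$. Write the highest bid at pool $h$ as $\omega^{-z_h}$, and put $\zeta_h=z_h/D$.

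**Lemma 5.** *If the policy is regular on $J_g$, then the signals of $g$ and its neighbors lie in their ranges, and the rules hold at $g$.*

*Proof.* We use one observation throughout. If every exposure at a user is below 1, then only the highest bidders are exposed there. Indeed, at least $K$ items must tie for the highest bid, since otherwise each of them would always be visible and have exposure at least 1. In particular, only items of weight 1 hold any of the bank.

**Step 1: Pools.** Let $h$ be $g$ or a neighbor of $g$. Some buffer of $h$ holds at most $1/2$ of pool $h$. To reach impact $1-10\eta$ it must hold some of the bank, so its weight is 1. All levels at pools are nonpositive, and hence $0\le z_h\le A_h$.

This buffer has impact at most $3/2+10\eta$. Its envy bound implies that every item holds at most 2 of pool $h$. The size of the pool exceeds 2, so only the highest bidders hold any of it. In particular, items of level $-A_h-1$ hold none.

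Steps 2–4 apply to a gadget on any arc incident to the given node. In these steps we write that arc as $h\to g$.

**Step 2: Members occupy their assigned positions.** Give the sender the *nominal weight* $\omega^{-z_h}$, the receivers $\omega^{-z_g}$, and the fillers 1. No actual weight exceeds its nominal weight.

Under nominal weights, a filler assigned to position $k$ bids $\omega^{A_g+K-k}$, and a receiver assigned to position $k$ bids $\omega^{A_g-z_g+K-k}$. The sender bids $\omega^{-z_h}$, and an unassigned receiver bids at most $\omega^{-A_h-1}$. So at each user, the nominal bids strictly decrease along the assigned positions, and the unassigned receivers bid less than all of them.

Let $i$ be a member with the smallest ratio of actual to nominal weight, and suppose this ratio is below 1. Then $i$ holds nothing of the bank or of any pool. Every member that nominally outbids $i$ also does so in fact. Thus $i$ is never above its assigned position, and it is invisible where it has none. The assigned positions are worth $t$ to the sender, less than $1/2$ to a filler, and
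$$t\,\omega^{A_g+O(1)}=1+(A_g-2D)\eta+O(\eta)\tag{4}$$
to a receiver. Since $A_g\le D$, all three values are below $1-10\eta$, a contradiction.

All members therefore have their nominal weights. A probe of $h$ bids at most $\omega^{-z_h}$ at pool $h$, hence at most $\omega^{-z_h-1}$ in the gadget, which is less than the sender's bid. So the members occupy exactly their assigned positions. As this holds for all gadgets on the arc, the probes hold nothing in them.

The probes of $h$ are also relevant to gadgets on a possible second arc $h\to g'$. To apply Steps 1 and 2 there as well, we enlarge every set $J_g$, from now on, to the union of the original sets of $g$ and its neighbors. Each item still lies in $O(1)$ sets, and the lemma is understood with these sets. Then the probes of $h$ hold only pool $h$ and the bank.

**Step 3: The sender reads the signal.** Let $I$ be the sender's impact. Everything it holds has level 0, so $I$ is also its total holding.

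Probe $k=\lfloor z_h\rfloor+1$ bids too little to hold pool $h$. Its impact is thus at most $1+10\eta$, and it values the sender's positions at no less than $\omega^{-k-1}I$. This gives $I\le1+z_h\eta+O(\eta)$.

If $z_h>0$, probe $k=\lceil z_h\rceil-1$ has weight at most $\omega^{k-z_h}<1$. It holds only pool $h$, in an amount of at least $(1-10\eta)\omega^k$. The sender's envy bound gives $I\ge1+z_h\eta-O(\eta)$. If $z_h=0$, this inequality is part of regularity.

Call an item's combined holding of the bank and the pools its *cash*. The sender's cash is
$$I-t=(2D+z_h)\eta+O(\eta).\tag{5}$$

**Step 4: The receivers follow the sender.** Let $c$ be a receiver's cash. By Lemma 3, the receiver holds a total of $t$ in the gadget. The sender therefore values its positions at no less than $t+\omega^{-A_g-1}c$. The sender's envy bound and (5) give
$$c\le(2D+z_h)\eta+O(\eta).\tag{6}$$

Conversely, the receiver has level at least $A_g$ on an amount $\rho t$ of the sender's holding, and level at least $-A_h-1$ on the rest. It values the sender's positions at no less than
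$$\omega^{A_g}\rho t+\omega^{-A_h-1}(I-\rho t)=1+\big(z_h+\rho A_g-(1-\rho)A_h\big)\eta+O(\eta).$$
Its own impact is $c$ plus the quantity in (4). Hence
$$c\ge\big(2D+z_h-(1-\rho)(A_g+A_h)\big)\eta-O(\eta).\tag{7}$$

**Step 5: Counting the supply.** Return to the given node $g$. Pool $g$ is held only by its buffers, its probes, the receivers on incoming arcs, and the senders on outgoing arcs. The probes hold $O(D)$ in total.

If $\zeta_g<a_g$, the buffers hold none of the pool. We sum (5) and (6) over the $D^3$ gadgets on each arc, compare with $s_g$, and divide by $D^2$. This gives
$$\theta_g\le q\sum_{h\to g}\zeta_h+2a_g+O(1/D).$$

If $\zeta_g>0$, these receivers and senders have weight below 1, so all their cash is in pool $g$. Now (5) and (7) give
$$\theta_g\ge q\sum_{h\to g}\big(\zeta_h-(1-\rho)(a_g+a_h)\big)-O(1/D).$$

For large $D$ both errors are below $\gamma$, which proves the contrapositives of (R1) and (R2). ∎

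### A.5 Completing the Reduction

Fix $D$, and let $x$ be any $\eta$-envy-free policy. Some anchor holds at most 1 of the bank, and some item holds at least $1/(1+\eta)$ of it. Consequently,
$$\text{every item holds at most }1+\eta\text{ of the bank and has impact at least }1-2\eta.\tag{8}$$

**Part (a).** If $x$ is Pareto optimal, compute weights from (1). The bank has size greater than 2, so by (8) the corresponding sorted policy is regular on all items. We read each variable by comparing the highest bid at its pool with $1$ and $\omega^{-D}$. By Lemmas 4 and 5, every gate is satisfied.

**Part (b).** Let $x$ be $\varepsilon$-envy-free and $\varepsilon$-Pareto optimal, with $\varepsilon\le\eta$. The total supply is linear in $N$, so $\Delta=\Delta(x)\le C_0\varepsilon N$ for a constant $C_0$ depending on $e$ and $D$. We move $x$ to a nearby sorted policy.

Take $w\ge\mathbf1$ with $\mathrm{gap}_w(x)=\Delta$. For $\tau\in[0,1)$, let $w_i^\tau=\omega^{\lfloor\tau+\log_\omega w_i\rfloor}\ge1$. All levels are integers, so every $w$-sorted policy is also $w^\tau$-sorted. For uniform $\tau$, we have $\mathbb E[\omega^{1-\tau}w^\tau]=c_0w$ for a scalar $c_0\le\omega$. The gap is linear on weights that share a sorted policy. Hence some $\tau$ has $\mathrm{gap}_{w^\tau}(x)\le2\Delta$. There are at most $n+1$ distinct vectors $w^\tau$, so we can find it.

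Decompose $x$ into rankings [2], and sort each of them by $w^\tau$ using adjacent swaps of strictly inverted pairs. Call the result $x'$. A swap of scores $b>b'$ at positions $k,k+1$ reduces the gap by $d_k(b-b')$ and moves score-weighted exposure by $d_k(b+b')$. Since $b\ge\omega b'$, the second quantity is at most $3/\eta$ times the first. Therefore
$$\sum_i\sum_ur(u,i)\,|x_{u,i}-x'_{u,i}|\le6\Delta/\eta.\tag{9}$$

Call item $i$ *disturbed* if its inner sum in (9) exceeds $\eta$. At most $6\Delta/\eta^2$ items are disturbed. We claim that, for small $\varepsilon$, the policy $x'$ is regular on the other items.

The bank has size at least $3N$, so (8) and (9) exclude an exposure of 1 or more there. For undisturbed items, the bounds on impact and bank holdings follow from (8). Finally, $x'$ exposes only relevant items, and the nonzero relevances at any one user differ by a factor of at most 2. So for undisturbed $i$ and $j$,
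$$\mathrm{Imp}_i(x'_j)\le\mathrm{Imp}_i(x_j)+2\eta\le(1+\eta)\big(\mathrm{Imp}_i(x'_i)+\eta\big)+2\eta\le(1+10\eta)\mathrm{Imp}_i(x'_i).$$

Read the variables from $w^\tau$, scaled to have maximum 1. By Lemmas 4 and 5, a gate fails only if $J_g$ contains a disturbed item for one of its nodes $g$. The number of failed gates is thus $O(C_0\varepsilon N/\eta^2)$, which is at most $\delta N$ for a small constant $\varepsilon$. ∎

## B Proof of Theorem 2

Scaling one item's relevances affects neither envy-freeness nor Pareto optimality. We may therefore assume that each item's largest relevance is 1, unless all of them are zero. Let $R=m\,e(1)+1$, so that every impact is at most $R-1$.

### B.1 Prices and Equilibrium

If $e$ is soft, then $d_k\ge1/2$ for $k\le K-2$. If $K=2$, the rebate in (2) vanishes. In both cases
$$d_kb_{k+1}\le p_k-p_{k+1}\le d_kb_k.$$
Summing shows that $0\le p_k\le e(k)b_k$, and that $l=k$ maximizes $b_ke(l)-p_l$.

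Given weights $w$, let $p_{u,k}$ be these prices at user $u$, and let $V_i(w)=\sum_u\max_k(w_ir(u,i)e(k)-p_{u,k})$. Under any policy, item $j$ spends $P_j=\sum_{u,k}p_{u,k}X_{u,j,k}$, and
$$w_i\mathrm{Imp}_i(x_j)\le V_i(w)+P_j.\tag{10}$$
Equality holds if $j=i$ and the policy is $w$-sorted.

Fix $\kappa\in(0,1)$ and the box $B=[1/R,1/\kappa]^n$. For $w\in B$, let $F(w)$ be the set of vectors $f=(P_i+\kappa w_i-1)_i$ arising from $w$-sorted policies. This correspondence has nonempty convex values and a closed graph, and $|f_i|\le R/\kappa$. Moreover, $f_i\le0$ when $w_i=1/R$, and $f_i\ge0$ when $w_i=1/\kappa$.

Kakutani's theorem, applied to $(w,f)\mapsto\{\mathrm{proj}_B(w-f)\}\times F(w)$, therefore gives $w^*\in B$ and a $w^*$-sorted policy $x^*$ with $P_i^*=1-\kappa w_i^*$. By (10),
$$\mathrm{Imp}_i(x_j^*)\le\mathrm{Imp}_i(x_i^*)+\kappa\quad\text{for all }i,j.\tag{11}$$

### B.2 Monotonicity of Spending

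**Lemma 6.** *Let $w\in B$, let $v=\ln w-\ln w^*$, and let $P$ be the spending of a $w$-sorted policy at the prices of $w$.*

*(a) If $e$ is soft, then $\sum_iv_i(P_i-P_i^*)\ge0$.*

*(b) If $K=2$, $\mu>0$, and $\varphi(s)$ is $s/\mu$ clipped to $[-1,1]$, then $\sum_i\varphi(v_i)(P_i-P_i^*)\ge-m\mu/\kappa$.*

*Proof.* In case (a), let $\varphi(s)=s$. Fix a user and move the log-weights along $\ln w^*+sv$ for $0\le s\le1$. We track $\sum_i\varphi(v_i)p_{\mathrm{rank}(i)}$ under sorted rankings.

The position prices vary continuously, and the order of the scores changes finitely often. Just after a tie among positive scores, the tied items appear in nonincreasing order of $v_i$. This order maximizes the tracked sum among the rankings that are sorted at the tie. The order just before the tie minimizes it. Items of score zero pay nothing. So all jumps are nonnegative, including those caused by arbitrary tie-breaking at the endpoints.

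Between jumps, index the items by rank. Then $\dot b_k=b_kv_k$, and it remains to bound $\sum_k\varphi(v_k)\dot p_k$.

(a) Put $S_k=v_1+\dots+v_k$. Let $d_k'=d_k-\frac12$ for $k\le K-2$, and $d'_{K-1}=d_{K-1}-\frac14$. Softness says that $d_1'\ge\dots\ge d'_{K-1}\ge0$. Differentiating (2) gives
$$\sum_kv_k\dot p_k=\sum_{k<K}d_k'b_kv_kS_k+\frac14\sum_{k<K}b_k(S_k^2-S_{k-1}^2)+b_Kv_KS_K.$$
We have $2v_kS_k\ge S_k^2-S_{k-1}^2$, and $d_k'b_k$ is nonincreasing. So summation by parts shows that the first sum is nonnegative. In the same way, the second sum is at least $b_KS_{K-1}^2$. The total is therefore at least
$$b_K\big(\tfrac14S_{K-1}^2+v_KS_K\big)=b_K\big(\tfrac12S_{K-1}+v_K\big)^2\ge0.$$

(b) The derivative is $d_1b_1v_1\varphi(v_1)+b_2v_2(\varphi(v_1)+\varphi(v_2))$. It is nonnegative if $|v_2|\ge\mu$, and at least $-b_2\mu\ge-\mu/\kappa$ otherwise.

Integrating and summing over users proves both claims. ∎

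Call $w$ *$\xi$-close* if $\|v\|_\infty<\xi$. Every $f\in F(w)$ satisfies $f_i=P_i-P_i^*+\kappa(w_i-w_i^*)$, and $|w_i-w_i^*|\ge|v_i|/R$. Take $\mu=\kappa^2\xi/(2R^2)$. If $w$ is not $\xi$-close, Lemma 6 gives
$$\text{(a)}\ \ \langle f,v\rangle\ge\frac{\kappa\xi^2}{R},\qquad\qquad\text{(b)}\ \ \sum_i\varphi(v_i)f_i\ge\frac{\kappa\xi}{2R}.\tag{12}$$

An element of $F(w)$ can be computed by sorting. Each algorithm below generates polynomially many weight vectors, one of which is $\xi$-close. It solves a linear program for each vector and tests the result. Both axioms can be tested in polynomial time.

### B.3 The Exact Algorithm

Let $\xi=\kappa^2$ and $\nu=\kappa^2\xi^2/(4nR^2)$. Run the ellipsoid method [10] on the log-weights. If the center $y$ is farther than $\nu$ from $\ln B$ in some coordinate, cut along that coordinate. Otherwise choose a rational $w\in B$ with $\|\ln w-y\|_\infty\le2\nu$, compute $f\in F(w)$, and keep the halfspace $\langle f,y'-y\rangle\le0$.

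Until a $\xi$-close vector is queried, (12a) shows that every cut keeps the cube of radius $\nu$ around $\ln w^*$. By the volume bound, a $\xi$-close vector is queried within $\mathrm{poly}(n,\log(R/\kappa))$ steps. It satisfies $\|w-w^*\|_\infty\le\kappa$.

Now minimize $s+\mathrm{gap}_w(x)$ over the polytope of pairs $(X,s)$, where $X$ is a policy, $0\le s\le R$, and $\mathrm{Imp}_i(x_j)\le\mathrm{Imp}_i(x_i)+s$ for all $i,j$. By (11), the pair $(X^*,\kappa)$ is feasible, and its value is at most $2\kappa nR$. Since $Rw\ge\mathbf1$, equation (1) shows that an optimal vertex has both $s$ and $\Delta(x)$ at most $2\kappa nR^2$.

The polytope depends on neither $\kappa$ nor $w$. At each of its vertices, $s$ and the linear programming value $\Delta(x)$ are rationals whose length is polynomial in the input alone. Each of them is thus zero or at least $2^{-L}$, for a polynomially bounded $L$. Choosing $\kappa=2^{-L}/(4nR^2)$ forces both to vanish. This proves part (a).

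### B.4 The Approximation Scheme

Let $\varepsilon\le1$ and $\kappa=\varepsilon/(6n)$. Starting anywhere in $B$, repeat
$$\ln w\leftarrow\mathrm{proj}_{\ln B}(\ln w-\alpha f),\qquad f\in F(w),\qquad\alpha=\frac{\mu\kappa^3\xi}{2nR^3}.$$
The potential $\sum_i\int_0^{v_i}\varphi$ lies between 0 and $n\ln(R/\kappa)$, and projection does not increase it. The function $\varphi$ is $1/\mu$-Lipschitz. By (12b), each step from a vector that is not $\xi$-close therefore lowers the potential by at least
$$\frac{\alpha\kappa\xi}{2R}-\frac{\alpha^2nR^2}{2\mu\kappa^2}=\frac{\alpha\kappa\xi}{4R}.$$
Rounding the iterates to polynomially many bits preserves half of this decrease. So a $\xi$-close vector appears within $\mathrm{poly}(n,R,1/\kappa,1/\xi)$ steps.

By (10), the impact of item $i$ under $x^*$ is $I_i^*=(V_i(w^*)+1)/w_i^*-\kappa$. As a function of the log-weights, this expression has a Lipschitz constant polynomial in $R$ and $1/\kappa$. With an inverse-polynomial $\xi$, a close vector thus yields numbers $L_i$ with $I_i^*-\kappa^2/(nR)\le L_i\le I_i^*$.

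Maximize $U(x)$ subject to $\mathrm{Imp}_i(x_i)\ge L_i$ for all $i$. This program is feasible, and its solution $x$ is Pareto optimal.

To bound its envy, evaluate its spending $P$ at the prices of $w^*$. By (10), $P_i\ge P_i^*-\kappa/(nR)$ for every $i$. Total spending is the same under all policies, so $P_j\le1+\kappa/R$ for every $j$. Applying (10) again gives
$$\mathrm{Imp}_i(x_j)\le\frac{V_i(w^*)+1+\kappa/R}{w_i^*}\le I_i^*+2\kappa\le\mathrm{Imp}_i(x_i)+3\kappa.$$
An item that is relevant to no user has no envy. For any other item, averaging over $j$ gives $\mathrm{Imp}_i(x_i)\ge1/n-3\kappa\ge1/(2n)$. Its envy is therefore at most $3\kappa\le\varepsilon\,\mathrm{Imp}_i(x_i)$. This proves part (b). ∎
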